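# Likelihood estimation for the mixture thinning integer-valued threshold autoregressive process with an arbitrary unknown threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Wang and Sun (2023) established asymptotic normality of the conditional maximum likelihood (CML) estimator in a threshold model that switches between binomial and negative binomial thinning, for a fixed and known threshold $r$. We let the threshold and the order of the regimes be unknown, place no bound on $r$, and let $r$ vary with the sample size. Let $m$ be the expected number of observations above $r$. The unrestricted CML estimator is asymptotically normal and efficient whenever $m\to\infty$, however slowly. Otherwise no consistent estimator exists, even with $r$ known. The probability that the likelihood fails to identify the threshold lies between $ce^{-Cm}$ and $Ce^{-cm}$ for every sample size and every threshold, and the exact exponent is found for high thresholds and distinct thinning coefficients. For distinct coefficients, Wald inference is valid uniformly over all thresholds, on the event that the threshold is exceeded at least once.

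## 1 Introduction

Threshold autoregressions go back to Tong (1978). For counts, Monteiro et al. (2012) built such a model from binomial thinning, Yang et al. (2018) from negative binomial thinning, and Wang et al. (2014) from Poisson autoregression. Sheng et al. (2023) let the thinning operator itself change at the threshold, and called the result the BiNB-MTTINAR(1) process. Their Theorem 3.2 states that the CML estimator is consistent and asymptotically normal when the threshold $r$ and the order $R$ of the regimes are fixed and known. Their threshold estimators are examined by simulation.

Several results cover unknown thresholds in other models. With continuous observations, Chan (1993) obtained the rate $n$ and a compound Poisson limit, and Brutsche et al. (2026) treat a null-recurrent diffusion. The results closest to ours are Theorems 3.1 and 3.2 of Wang et al. (2014) and Theorems 1 and 2 of Ma et al. (2025), for threshold Poisson autoregressions. There the integer threshold is eventually estimated exactly, so the limit law for a known threshold carries over. Both papers assume a fixed true parameter, a bounded set of thresholds and a compact search region, and these theorems give no bound on the probability of error. Wang et al. caution that a wide search range may leave too few observations in a regime, and they restrict it to central sample quantiles.

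Such a restriction excludes cases of real interest. If the threshold is the capacity of a hospital, as in an example of Sheng et al., it may be exceeded only a few times in a long record. It is then natural to ask how many exceedances are needed, and what it costs not to know $r$.

We answer both questions for the BiNB-MTTINAR(1) model. Write $m$ for the expected number of exceedances, $\phi_1,\phi_2$ for the thinning coefficients, and $\delta=r(\phi_1-\phi_2)^2$.

1. The limit theorem of Sheng et al. holds with $(r,R)$ unknown and unrestricted as soon as $m\to\infty$. This condition is necessary.
2. The probability that the threshold is exceeded but some observation is put in the wrong regime is at most $Ce^{-c(m+\delta)}$, with constants free of $n$ and $r$. We also give matching upper and lower bounds for recovering $r$, and an exact exponent.
3. If $m$ has a finite positive limit, this probability tends to zero exactly when $\delta\to\infty$. In that case one exceedance is enough for normal inference.

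To our knowledge, results of this kind are new for threshold models of counts.

The proofs borrow three ideas. Bounding a maximized likelihood by an arcsine mixture goes back to Krichevsky and Trofimov (1981), and was applied to each latent configuration by Gassiat and Boucheron (2003) and Chambaz et al. (2009), among others. Fractional moments of likelihood ratios are the tool of Ibragimov and Has'minskii (1981); see Chigansky and Kutoyants (2012) for threshold models. The regenerative treatment of exceedances follows Rootzén (1988). The work here is to make every bound uniform in $r$ without losing any factor that grows with $n$ or $r$.

Section 2 describes the model and its stationary tail. Section 3 treats CML estimation, the threshold and Wald statistics, and Section 4 concludes. The Appendix contains the proofs.

## 2 The BiNB-MTTINAR(1) model

We begin by recalling the process of Sheng et al. (2023).

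**Definition 2.1.** Let $\theta=(\phi_1,\phi_2,\lambda)^{\mathsf T}\in(0,1)^2\times(0,\infty)$ and $x\in\mathbb N_0$.

(i) $p_1(x,\cdot;\theta)$ is the law of $\phi_1\circ x+Z$. Here $\phi_1\circ x$ is a sum of $x$ independent Bernoulli variables with mean $\phi_1$, and $Z$ is an independent Poisson variable with mean $\lambda$.

(ii) $p_2(x,\cdot;\theta)$ is the law of $\phi_2*x+Z$. Here $\phi_2*x$ is a sum of $x$ independent geometric variables on $\mathbb N_0$ with mean $\phi_2$, and $Z$ is an independent geometric variable on $\mathbb N_0$ with mean $\lambda$.

(iii) Put $(L,U)=(1,2)$ if $R=0$ and $(L,U)=(2,1)$ if $R=1$. For an integer $r\ge1$, the BiNB-MTTINAR(1) process is the Markov chain with transition probabilities
$$P(x,y)=p_L(x,y;\theta)1\{x\le r\}+p_U(x,y;\theta)1\{x>r\}.$$

The value $r=0$ is excluded because $\phi_L$ would not enter the model. Explicitly,
$$
\begin{aligned}
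p_1(x,y;\theta)&=\sum_{k=0}^{x\wedge y}\binom xk\phi_1^k(1-\phi_1)^{x-k}\,\frac{e^{-\lambda}\lambda^{y-k}}{(y-k)!},\\
p_2(x,y;\theta)&=\sum_{k=0}^{y}\binom{x+k-1}{k}\frac{\phi_2^k}{(1+\phi_2)^{x+k}}\,\frac{\lambda^{y-k}}{(1+\lambda)^{y-k+1}},
\end{aligned}\tag{2.1}
$$
where only $k=0$ contributes if $x=0$. We write $\sigma_1^2=\phi_1(1-\phi_1)$ and $\sigma_2^2=\phi_2(1+\phi_2)$. The chain that always uses $p_L$ is denoted by $r=\infty$, and $\mathrm P_x,\mathrm E_x$ refer to a start at $x$.

Throughout, the true $\theta$ lies in an arbitrary compact set $K\subset(0,1)^2\times(0,\infty)$, which the estimator does not use. The letters $c,C$ denote positive constants that **depend only on $K$** and may change from line to line.

The first proposition controls dependence and overshoots, uniformly in the threshold.

**Proposition 2.1.** *For all $\theta\in K$, $R\in\{0,1\}$ and $1\le r\le\infty$, the chain has a unique stationary law $\pi$. There are $b>0$ and $\rho\in(0,1)$, depending only on $K$, such that*

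*(i) $|\mathrm E_xf(X_k)-\pi f|\le C\rho^ke^{bx}$ whenever $|f(y)|\le e^{by}$ for all $y$;*

*(ii) $\sum_{x\ge y}e^{2b(x-y)}\pi(x)\le C\pi(y)$ for all $y\ge0$.*

The second gives the probability $q=\pi(X>r)$ of the upper regime. Let $\nu$ be the stationary law for $r=\infty$, which does not involve $\phi_U$.

**Proposition 2.2.** *We have $c\le q/\nu(X>r)\le C$, and this ratio tends to $1$ as $r\to\infty$. For fixed $\theta$ and $r\to\infty$:*

*(i) if $R=0$, then $q\sim e^{-\mu}\mu^{r+1}/(r+1)!$, where $\mu=\lambda/(1-\phi_1)$;*

*(ii) if $R=1$, then $r^{-1}\log q\to-\log\kappa$, where $\kappa=\min\{1/\phi_2,\,1+1/\lambda\}$.*

## 3 Parameter estimation for the BiNB-MTTINAR(1) model

We observe $X_0,\dots,X_n$ from the stationary process with parameter $(\theta,r,R)$. In all limit statements $n\to\infty$, and $\theta\in K$, $r$ and $R$ may depend on $n$ unless declared fixed. Put
$$N_y=\sum_{t=0}^{n-1}1\{X_t=y\},\qquad N=\sum_{y>r}N_y,\qquad A=\{N\ge1\},$$
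$$m=\mathrm EN=nq,\qquad \delta=r(\phi_1-\phi_2)^2 .$$

### 3.1 CML estimation

Let $\ell(\theta',s,R')=\sum_{t=1}^n\log P_{\theta',s,R'}(X_{t-1},X_t)$. The CML estimator $(\hat\theta,\hat r,\hat R)$ is any measurable maximizer of $\ell$ over
$$\theta'\in[0,1]^2\times[0,\infty),\qquad s\in\{1,2,\dots\},\qquad R'\in\{0,1\}.$$
A maximizer exists. Indeed, the likelihood is continuous in $\theta'$, tends to zero as $\lambda'\to\infty$, and takes finitely many forms as $(s,R')$ varies.

Write $\ell(\cdot)=\ell(\cdot,r,R)=\sum_tl_t(\cdot)$ and $I=\mathrm E[\nabla l_t(\theta)\nabla l_t(\theta)^{\mathsf T}]$. Let $\Delta_n$ be the diagonal matrix with entry $\sqrt n$ for $\phi_L$ and $\lambda$, and entry $\sqrt{mr}$ for $\phi_U$.

**Theorem 3.1.** *(i) We always have $c\Delta_n^2\preceq nI\preceq C\Delta_n^2$. If $m\to\infty$, then $\mathrm P\{(\hat r,\hat R)=(r,R)\}\to1$, $\hat\theta-\theta\to0$ in probability, and*
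$$(nI)^{1/2}(\hat\theta-\theta)=(nI)^{-1/2}\nabla\ell(\theta)+o_P(1)\ \xrightarrow{d}\ N(0,\mathrm{Id}_3).\tag{3.1}$$

*(ii) Fix $R$ and two values of $\theta$ that differ only in $\phi_U$, and let $r=r_n$ be such that $m\not\to\infty$. Then no estimator of $\phi_U$ is consistent at both values, even if it is given $r$, $R$, $\phi_L$ and $\lambda$.*

By Proposition 2.2, the condition $m\to\infty$ does not depend on $\phi_U$. The expansion (3.1) is that of an efficient estimator in the model with $(r,R)$ known. For a fixed parameter we have $m\asymp n$, and (3.1) contains Theorem 3.2 of Sheng et al. (2023), whose covariance matrix equals $I^{-1}$. The case $\phi_1=\phi_2$ is included.

**Remark 3.1.** For fixed $\theta$ and $R$, put
$$r_n^*=\frac{\log n}{\log\log n}\quad(R=0),\qquad r_n^*=\frac{\log n}{\log\kappa}\quad(R=1).$$
By Proposition 2.2, efficient estimation holds for $r\le(1-\varepsilon)r_n^*$, and consistent estimation is impossible for $r\ge(1+\varepsilon)r_n^*$. A search confined to fixed sample quantiles misses the threshold with probability tending to one whenever $r\to\infty$.

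### 3.2 Inference for the threshold $r$

A pair $(s,R')$ *misallocates* the $t$th observation if it and $(r,R)$ make different choices between $p_1$ and $p_2$ at $X_{t-1}$. Define
$$\mathcal M=\{\text{some maximizer misallocates some observation}\},$$
$$\mathcal E=\{\text{some maximizer has }(s,R')\ne(r,R)\}.$$
Outside $\mathcal M$, $\hat\theta$ is exactly a CML estimator for known $(r,R)$.

**Theorem 3.2.** *(i) For all $n$, $r$, $R$ and $\theta\in K$,*
$$\mathrm P(A\cap\mathcal M)\le Ce^{-c(m+\delta)}.$$

*(ii) For all $n$, $r$, $R$ and $\theta\in K$,*
$$ce^{-Cm}\le \mathrm P(\mathcal E)\le Ce^{-cm}.$$
*Moreover, every estimator $\check r$, even one that is given $\theta$ and $R$, satisfies*
$$\mathrm P_{\theta,r,R}(\check r\ne r)+\mathrm P_{\theta,r+1,R}(\check r\ne r+1)\ge ce^{-Cm}.$$

*(iii) If $m\to\infty$ and $\delta\to\infty$, then*
$$\log\mathrm P(\mathcal E)\sim\log\mathrm P(N_r\wedge N_{r+1}=0)\sim-n\min\{\pi(r),\pi(r+1)\}.$$

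For a fixed parameter, part (ii) makes the error probability exponentially small in $n$. If $r$ or $r+1$ is never visited, two thresholds have identical likelihood functions. Part (iii) says that, on the logarithmic scale, this unavoidable event accounts for the whole error.

### 3.3 Wald statistics

Let $\hat J=-\nabla^2\ell(\hat\theta,\hat r,\hat R)$, and let $\hat\Gamma$ be its upper triangular Cholesky factor, so that $\hat J=\hat\Gamma^{\mathsf T}\hat\Gamma$. Set $\hat\Gamma=0$ if $\hat J$ is undefined or not positive definite. Outside $A$ the function $\ell(\cdot)$ does not involve $\phi_U$, so inference on all of $\theta$ is meaningful only on $A$. Let $\Phi$ be the standard normal law on $\mathbb R^3$.

**Theorem 3.3.** *(i) If $m+\delta\to\infty$, then for every convex Borel set $\mathcal C\subset\mathbb R^3$,*
$$\mathrm P\big(A\cap\{\hat\Gamma(\hat\theta-\theta)\in \mathcal C\}\big)-\mathrm P(A)\Phi(\mathcal C)\to0 .$$
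*If $\phi_1\ne\phi_2$ throughout $K$, this holds uniformly over $\theta\in K$, $R\in\{0,1\}$ and all $r\ge1$.*

*(ii) If $m\to\tau\in(0,\infty)$ and $\delta\to\infty$, then $N$ converges in law to $\mathrm{Poisson}(\tau)$. For each $k\ge1$, conditionally on $N=k$,*
$$\sqrt{kr}\,(\hat\phi_U-\phi_U)/\sigma_U\xrightarrow{d}N(0,1).$$

*(iii) If $m\to\tau\in(0,\infty)$ and $\delta$ is bounded, then $\liminf\mathrm P(A\cap\mathcal M)>0$.*

Thus, when $m+\delta\to\infty$ and $m$ stays away from zero, the Wald statistic $(\hat\theta-\theta)^{\mathsf T}\hat J(\hat\theta-\theta)$ is asymptotically $\chi^2_3$ given $A$. One exceedance can suffice because it carries the thinning of more than $r$ individuals.

## 4 Conclusions

In the BiNB-MTTINAR(1) model, the unrestricted CML estimator is efficient whenever consistent estimation is possible at all. Not knowing the threshold or the order of the regimes then costs nothing to first order. With a bounded number of exceedances, correct allocation is decided by whether $r(\phi_1-\phi_2)^2$ diverges. We have not determined the limit law of $\hat\theta$ in the situation of Theorem 3.3(iii), and our constants are not uniform as $\theta$ approaches the boundary of the parameter space.

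## Appendix

A variable $Y$ with law $p_i(x,\cdot;\theta')$ is a sum of $x+1$ independent terms with uniformly exponential tails. Hence, uniformly for $\theta'$ in a bounded subset of $[0,1]^2\times[0,\infty)$,
$$\log\mathrm Ee^{u(Y-\mathrm EY)}\le C(1+x)u^2\quad(|u|\le c),\qquad \mathrm E(Y-\mathrm EY)^4\le C(1+x)^2.\tag{1}$$
The bounded sets used below depend only on $K$. Fix $\gamma<1$ larger than $\max_K\max(\phi_1,\phi_2)$. Since $p_i(x,\cdot;\theta)$ has mean $\phi_ix+\lambda$, there is $b_0>0$ with
$$\mathrm E_xe^{uX_1}\le Ce^{\gamma ux}\qquad(0\le u\le b_0).\tag{2}$$

**Proof of Proposition 2.1.** We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose $V\ge1$, $PV\le V/2+C_0$, and $P(x,0)\ge c_0>0$ on $\{V\le5C_0\}$. Then there is a unique invariant law $\pi$, $\pi V\le2C_0$, and $|P^kf-\pi f|\le C\rho^kV$ for $|f|\le V$, where $C$ and $\rho<1$ depend only on $c_0,C_0$.

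Put $b=(1-\gamma)b_0/8$. By (2) and $P(x,0)\ge c^{x+1}$, the theorem applies to $V=e^{b_0x}$ and to $V=e^{bx}$. This gives (i), $\mathrm E_\pi e^{b_0X}\le C$ and $\pi(0)\ge c$. Consequently $\pi(y)\ge\pi(0)P(0,y)$ is bounded below for bounded $y$, and it suffices to prove (ii) for $y$ larger than a constant.

Let $x\le y$. The mean of $P(x,\cdot)$ is at most $\gamma y$, so Markov's inequality gives $k<y$ with $P(x,k)\ge(1-\gamma)/y$. By (2), $P(x,y)\le Ce^{-8by}$. Hence $P(x,y)/P(x,k)\le e^{-4by}$ for large $y$.

The sequence $P(x,\cdot)$ is positive. It is log-concave, because Bernoulli, Poisson and geometric laws are log-concave and convolution preserves this property (Keilson and Gerber, 1971). Therefore
$$\frac{P(x,j+1)}{P(x,j)}\le\Big(\frac{P(x,y)}{P(x,k)}\Big)^{1/(y-k)}\le e^{-4b}\qquad(j\ge y).$$
With $f(j)=e^{2b(j-y)}1\{j\ge y\}$, this gives $Pf(x)\le CP(x,y)$ for $x\le y$. For $x>y$ and $y$ large, (2) gives $Pf(x)\le f(x)/2$. Thus $\pi f=\pi Pf\le C\pi(y)+\pi f/2$. Since $\pi f<\infty$, (ii) follows. $\square$

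Put $m_s=n\pi(X>s)$, so that $m_r=m$. Part (ii) yields
$$n\pi(s)\wedge n\pi(s+1)\ge cm_s,\qquad m_{s+k}\le Ce^{-2bk}m_s.\tag{3}$$
If $|f(x)|\le e^{b(x-y)}1\{x\ge y\}$, parts (i) and (ii) give $|\mathrm{Cov}(f(X_0),f(X_k))|\le C\rho^k\pi(y)$. For such $f$,
$$\pi|f|\le C\pi(y),\qquad \mathrm{Var}\sum_{t<n}f(X_t)\le Cn\pi(y).\tag{4}$$
Let $S_s=\sum_{t=1}^n(X_{t-1}+X_t)1\{X_{t-1}>s\}$, with $S_\infty=0$. Split $S_s$ into its conditional means and a martingale, and use $x\le C(s+1)e^{b(x-s-1)}$ for $x>s$. Then (1) and (4) give
$$\mathrm ES_s\le C(s+1)m_s,\qquad\|S_s\|_2\le C(s+1)(m_s+m_s^{1/2}).\tag{5}$$

Let $T=\min\{t\ge1:X_t=0\}$. The excursions between successive zeros are independent and identically distributed, with mean length $1/\pi(0)$.

**Lemma A.1.** *The following hold for $1\le r\le\infty$.*

*(a) Let $y\ge1$, let $\mathcal S$ be $\{y\}$ or $[y,\infty)$, and let $\xi$ count the visits to $\mathcal S$ in one excursion. Then*
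$$\mathrm E\xi(\xi-1)\le Ce^{-cy}\pi(\mathcal S),\qquad \max\{c,\,1-Ce^{-cy}\}\le\frac{\mathrm P(\xi\ge1)}{\pi(\mathcal S)/\pi(0)}\le1 .$$

*(b) $\mathrm P(T>n)+\mathrm P_0(T>n)\le Ce^{-cn}$, and $\mathrm P\{N_y<cn\pi(y)\}\le Ce^{-cn\pi(y)}$ for all $y\ge0$.*

*(c) There are an integer $B\ge\max_K\lambda$ and $c_1>0$, depending only on $K$, such that*
$$G=\Big\{\sum_{t=0}^n(X_t-B)_+\le n/2,\ \ N_0\wedge N_1\ge c_1n\Big\}$$
*satisfies $\mathrm P(G^c)\le Ce^{-cn}$.*

**Proof.** For $V=e^{bx}$, (2) gives $PV\le V/2+CP(\cdot,0)$. Sum this along the path up to $T$ and use $\mathrm E_x\sum_{t<T}P(X_t,0)=1$. This yields $\mathrm E_x\sum_{t<T}V(X_t)\le CV(x)$. Conditioning on $X_1$,
$$\mathrm E_x\sum_{t=1}^{T-1}1\{X_t\ge y\}\le Ce^{-by}PV(x)\le Ce^{b(\gamma x-y)}.$$
An excursion visits $x$ on average $\pi(x)/\pi(0)$ times. So
$$\mathrm E\xi(\xi-1)\le C\sum_{x\in\mathcal S}\pi(x)e^{b(\gamma x-y)}\le Ce^{-cy}\pi(\mathcal S)$$
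by Proposition 2.1(ii). The probability $\mathrm P(\xi\ge1)$ is at most $\mathrm E\xi=\pi(\mathcal S)/\pi(0)$, and at least both $(\mathrm E\xi)^2/\mathrm E\xi^2$ and $\mathrm E\xi-\mathrm E\xi(\xi-1)$. This proves (a).

Put $Y_t=(X_t-B)_+$. By (2),
$$\mathrm E_xe^{bY_1}\le1+Ce^{b(\gamma x-B)}\le(1+\eta)e^{\gamma b(x-B)_+},\qquad\eta=Ce^{-(1-\gamma)bB}.$$
Therefore
$$\mathrm E\exp\Big\{b(1-\gamma)\sum_{t=0}^nY_t\Big\}\le\mathrm E\exp\Big\{bY_0+b\sum_{t=1}^n(Y_t-\gamma Y_{t-1})\Big\}\le C(1+\eta)^n .$$
Choose $B$ so that $\eta\le b(1-\gamma)/4$. Then $\sum_tY_t\le n/2$ except with probability $Ce^{-cn}$, and on that event at least $n/2$ of $X_0,\dots,X_{n-1}$ are at most $B$.

Since $P(x,0)\ge c$ for $x\le B$, the process
$$\exp\sum_{t=1}^k\big(c_21\{X_{t-1}\le B\}-1\{X_t=0\}\big)$$
is a supermartingale for small $c_2>0$. Hence $X_1,\dots,X_n$ contain at least $c_2n/4$ zeros except with probability $Ce^{-cn}$. With $\pi(0)\ge c$, this gives the bounds on $T$ and $N_0$.

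It also shows that $\lceil cn\rceil$ excursions are completed by time $n$, except with probability $Ce^{-cn}$. Each visits $y$ with probability at least $c\pi(y)$, so the binomial Chernoff bound proves (b). Taking $y=0,1$ completes (c). $\square$

**Proof of Proposition 2.2.** Excursions of the chains with thresholds $r$ and $\infty$ can be coupled to agree until they exceed $r$. In particular, they do so with the same probability $p$. By Lemma A.1(b) and the Cauchy–Schwarz inequality, their mean lengths $1/\pi(0)$ and $1/\nu(0)$ differ by at most $C\sqrt p$. Applying Lemma A.1(a) to both chains gives the assertions on $q/\nu(X>r)$.

For $R=0$, the Poisson law with mean $\mu$ is invariant for $p_1$, which gives (i).

For $R=1$, $\nu$ is the law of $\sum_{j\ge0}Y_j$, where the $Y_j$ are independent and $Y_j$ is a geometric innovation thinned $j$ times. Put $a_j=\phi_2+\dots+\phi_2^j+\lambda\phi_2^j$. Iterating the generating function $1/\{1+\phi_2(1-z)\}$ gives
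$$\mathrm Ez^{Y_j}=1-\frac{\lambda\phi_2^j(1-z)}{1+a_j(1-z)},\qquad\mathrm P(Y_j>r)=\frac{\lambda\phi_2^ja_j^r}{(1+a_j)^{r+1}}.$$
Here $\sup_ja_j=\max\{\lambda,\phi_2/(1-\phi_2)\}=1/(\kappa-1)$. The product $\prod_j\mathrm Ez^{Y_j}$ converges for $1<z<\kappa$, which gives the upper bound in (ii). The inequalities $\nu(X>r)\ge\mathrm P(Y_j>r)$ give the lower bound. $\square$

From now on $\bar\lambda=2B+1$ and $\bar\Theta=[0,1]^2\times[0,\bar\lambda]$. The next lemma separates the two operators at every state.

**Lemma A.2.** *Let $p=p_i(x,\cdot;\theta)$ and $p'=p_j(x,\cdot;\theta')$, where $\theta\in K$ and $\theta'\in\bar\Theta$. Let $\mu,\mu'$ be their means and $d=-\log\sum_y\sqrt{p(y)p'(y)}$. Then $d\ge c(\mu-\mu')^2/(1+x)$. If $i\ne j$, then also $d\ge c$.*

**Proof.** By the Cauchy–Schwarz inequality and (1), for $|u|\le c$,
$$e^{-d}\le(\mathrm E_pe^{uY}\,\mathrm E_{p'}e^{-uY})^{1/2}\le\exp\{u(\mu-\mu')/2+C(1+x)u^2\}.$$
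Since $|\mu-\mu'|\le C(1+x)$, we may take $u$ to be a small multiple of $(\mu'-\mu)/(1+x)$. This proves the first claim.

Let $i\ne j$, and let $v,v'$ be the variances. The variance minus the mean equals $-x\phi_1^2$ for $p_1$ and $x\phi_2^2+\lambda^2$ for $p_2$. Hence $|(v-\mu)-(v'-\mu')|\ge c(1+x)$, unless $i=1$ and $x=0$. In that case the left side is $\lambda'^2$, while $\mu-\mu'=\lambda-\lambda'$. In all cases,
$$|\mu-\mu'|+|v-v'|\ge c(1+x).$$
Suppose $d\le1$, and put $f(y)=(y-\mu)^2$. The first claim and (1) give $\mathrm E_pf^2+\mathrm E_{p'}f^2\le C(1+x)^2$. Since $\sum(\sqrt p-\sqrt{p'})^2\le2d$, the Cauchy–Schwarz inequality gives
$$|v-v'-(\mu-\mu')^2|=|\mathrm E_pf-\mathrm E_{p'}f|\le C\sqrt d\,(1+x).$$
Together with the first claim, this bounds $|\mu-\mu'|+|v-v'|$ by $C\sqrt d\,(1+x)$. So $d\ge c$. $\square$

For a candidate $(\theta',s,R')$ with kernel $P'$ and upper index $U'$, put $h=\theta'-\theta$ and
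$$\Lambda=e^{\ell(\theta',s,R')-\ell(\theta,r,R)},\qquad D=-\sum_{t<n}\log\sum_y\sqrt{P(X_t,y)P'(X_t,y)}.$$
Let $w$ be the product of the arcsine laws on the three sides of $\bar\Theta$. If $w_j$ is one of its factors and $v_0$ is at distance at least $c$ from the endpoints, then
$$\int e^{-M(v-v_0)^2}w_j(dv)\le CM^{-1/2}\qquad(M>0).\tag{6}$$

**Lemma A.3.** *On $G$, every maximizer of $\ell(\cdot,s,R')$ lies in $\bar\Theta$. For $1\le s\le\infty$, any event $\Omega\subset G$ and any $u\in\mathbb R^3$ with $|u|\le n$,*
$$\mathrm E\Big[1_\Omega\sup_{\theta'\in\bar\Theta}(\Lambda e^{u^{\mathsf T}h})^{1/4}\Big]\le Cn\int e^{u^{\mathsf T}h/4}\Big\{\mathrm E\big[1_\Omega(1+S_s+|u_{U'}|)e^{-D}\big]\Big\}^{1/2}w(d\theta').\tag{7}$$

**Proof.** Let $\mathcal I_i$ be the set of $t$ that the candidate allocates to $p_i$. By (2.1), the likelihood is a finite sum over thinned counts $(k_t)$. With $z_t=X_t-k_t$, each term is a nonnegative constant times the product of
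$$\phi_1'^{\sum_{\mathcal I_1}k_t}(1-\phi_1')^{\sum_{\mathcal I_1}(X_{t-1}-k_t)},\qquad\frac{\phi_2'^{\sum_{\mathcal I_2}k_t}}{(1+\phi_2')^{\sum_{\mathcal I_2}(X_{t-1}+k_t)}},\qquad\frac{\lambda'^{\sum_t z_t}e^{-|\mathcal I_1|\lambda'}}{(1+\lambda')^{\sum_{\mathcal I_2}(z_t+1)}}.\tag{8}$$
On $G$ and for $\lambda'>\bar\lambda$, the logarithmic derivative of the last factor, multiplied by $\lambda'$, is
$$\sum_{\mathcal I_1}(z_t-\lambda')+\sum_{\mathcal I_2}\frac{z_t-\lambda'}{1+\lambda'}\le\frac n2-n\frac{\lambda'-B}{1+\lambda'}<0 .$$
This proves the first claim.

Next let $f(v)=v^\alpha(1-v)^\beta e^{-g(v)}$ on $[0,1]$, where $\alpha,\beta,|g'|,|g''|\in[0,M]$ and $M\ge1$. We claim that
$$\max f\le C\sqrt M\int_0^1\frac{f(v)\,dv}{\sqrt{v(1-v)}}.\tag{9}$$
By symmetry, suppose the maximum is attained at $v_0\le1/2$.

- If $v_0\le1/M$, use $(\log f)'\ge-5M$ on $(0,3/4]$. It gives $f\ge c\max f$ on $[v_0,v_0+1/(4M)]$.
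- If $v_0>1/M$, then $(\log f)'(v_0)=0$, so $\alpha/v_0\le3M$ and $(\log f)''\ge-12M/v_0$ on $[v_0,3/4]$. This gives $f\ge c\max f$ on $[v_0,v_0+\frac14\sqrt{v_0/M}]\subset[v_0,5v_0/4]$.

Both intervals have arcsine measure at least $c/\sqrt M$, so (9) holds.

Apply (9) to each factor in (8), multiplied by $e^{u_jh_j}$ and with $\lambda'$ rescaled to $[0,1]$. On $G$ we may take $M=Cn$ for $\lambda'$ and for the candidate's lower coefficient. For its upper coefficient we may take $M=C(1+S_s+|u_{U'}|)$. Put $F=\Lambda e^{u^{\mathsf T}h}$ and $W=Cn(1+S_s+|u_{U'}|)^{1/2}$. Summing over $(k_t)$,
$$\sup F\le W\int F\,dw\le W(\sup F)^{3/4}\int F^{1/4}dw .$$
Thus $\sup F^{1/4}\le W\int F^{1/4}dw$ on $G$.

Finally, successive conditioning gives $\mathrm E[\Lambda^{1/2}e^D]=1$. By the Cauchy–Schwarz inequality, $\mathrm E[1_\Omega W\Lambda^{1/4}]\le\{\mathrm E[1_\Omega W^2e^{-D}]\}^{1/2}$. Integrating over $\theta'$ proves (7). $\square$

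We record two more facts. First, let $R'=R$. Write $\phi(x)$ and $\phi'(x)$ for the true and candidate thinning coefficients at state $x$, and $N^{\rm mis}$ for the number of misallocated observations. Then, on $G$,
$$nh_L^2+nh_\lambda^2+\sum_{t<n}X_t\{\phi'(X_t)-\phi(X_t)\}^2+N^{\rm mis}\le CD.\tag{10}$$
Indeed, Lemma A.2 at states $0$ and $1$ gives $nh_\lambda^2+n(h_L+h_\lambda)^2\le CD$. The sum is then bounded by the same lemma and the inequality $xa^2\le4(xa+h_\lambda)^2/(1+x)+2h_\lambda^2$. The second claim of the lemma bounds $N^{\rm mis}$.

Second, an excursion exceeds $r$ with probability $p\le\min\{Cq,1-P(0,0)\}$. Since $n$ excursions cover the times $0,\dots,n-1$,
$$\mathrm P(\Omega_0)\ge\pi(0)(1-p)^n\ge ce^{-Cm},\qquad\text{where }\Omega_0=\{X_0=0,\ N=0\}.\tag{11}$$
Changing $\phi_U$ within $K$, or increasing $r$, alters the probability of a path in $\Omega_0$ only through the factor $\pi(0)\in[c,1]$.

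We prove Theorem 3.2 first, because the other two theorems use it.

**Proof of Theorem 3.2.** (i) If $m\le e^{-br/2}$, the claim follows from $\mathrm P(A)\le m$ and $\delta\le r$. Otherwise (3) gives
$$m_s\ge ce^{br/2}\ge cr\qquad(0\le s\le r/2).\tag{12}$$
In particular $n\ge cr$. Also $n\ge m$, so events of probability $Ce^{-cn}$, including $G^c$, may be discarded.

Every allocation of the sample is produced by a pair $(s,R')$ with either $N_{s+1}\ge1$ or $s=\infty$. For $(s,R')\neq(r,R)$, let $\Omega_{s,R'}$ be the event that $G\cap A$ occurs, the pair misallocates some observation, and $N_{s+1}\ge1$ if $s<\infty$. A maximizer has $\Lambda\ge1$, so
$$\mathrm P(G\cap A\cap\mathcal M)\le\sum_{(s,R')\ne(r,R)}\Pi_{s,R'},\qquad\Pi_{s,R'}=\mathrm E\Big[1_{\Omega_{s,R'}}\sup_{\bar\Theta}\Lambda^{1/4}\Big].$$
We use (7) with $u=0$. For finite $s$, note that $S_s\ge1$ on $\Omega_{s,R'}$.

If $R'\ne R$, all visits to $0$ are misallocated, so $D\ge cn$. By (3) and (5), these terms sum to at most
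$$Cne^{-cn}\Big\{1+\sum_s(\mathrm ES_s)^{1/2}\Big\}\le Cn^{3/2}e^{-cn},$$
which may be discarded.

Now let $R'=R$ and $s_*=s\wedge r$. On $\Omega_{s,R}$ we claim that
$$nh_L^2+nh_\lambda^2+(s+1)\{\phi_U'-\phi(s+1)\}^2+N_{s_*+1}+s_*(\phi_1-\phi_2)^2\le CD,\tag{13}$$
with the third term omitted if $s=\infty$. The first four terms are covered by (10), since state $s+1$ is visited and every visit to $s_*+1$ is misallocated. For the last term there are two cases.

- If $s<r$, both $s+1$ and a state above $r$ are visited. So (10) bounds $s(\phi_U'-\phi_L)^2+s(\phi_U'-\phi_U)^2$ by $CD$.
- If $s>r$, a state in $(r,s]$ is visited. So (10) and $r\le Cn$ bound $r(\phi_L'-\phi_U)^2+r(\phi_L'-\phi_L)^2$ by $CD$.

This proves (13).

For finite $s$, we combine (3), (5), Lemma A.1(b) and $m_s\le m_{s_*}$ to get
$$\mathrm E[S_se^{-cN_{s_*+1}}]\le\|S_s\|_2\,\|e^{-cN_{s_*+1}}\|_2\le C(s+1)m_s^{1/2}e^{-cm_{s_*}}.$$
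Insert this and (13) into (7). By (6), integration over $\theta'$ contributes $Cn^{-1}(s+1)^{-1/2}$, which cancels the factors $n$ and $(s+1)^{1/2}$. Hence
$$\Pi_{s,R}\le Cm_s^{1/4}\exp\big[-c\{m_{s_*}+s_*(\phi_1-\phi_2)^2\}\big].$$
In the same way, $\Pi_{\infty,R}\le Ce^{-c(m+\delta)}$.

The expression in braces is at least $c(m_s+m+\delta)$. This is immediate for $s>r/2$, and follows from (12) for $s\le r/2$. By (3), each interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$ contains at most $C$ of the numbers $m_s$. Thus $\sum_sm_s^{1/4}e^{-cm_s}\le C$, and (i) follows.

(ii) Only $(r,R)$ allocates both states $r$ and $r+1$ correctly. Therefore
$$\mathcal E\subset\{N_r\wedge N_{r+1}=0\}\cup(A\cap\mathcal M).$$
The upper bound follows from (i), (3) and Lemma A.1(b).

On $\Omega_0$ the thresholds $r$ and $r+1$ have the same likelihood function, so $\Omega_0\subset\mathcal E$. On each path in $\Omega_0$, any $\check r$ is wrong for at least one of these two thresholds. Both lower bounds follow from (11) and the sentence after it.

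(iii) Put $a=n\min\{\pi(r),\pi(r+1)\}$. Since $r\ge\delta\to\infty$, we have $cm\le a\le m=o(n)$. Fix $\varepsilon\in(0,1)$.

A candidate with $R'=R$ and $s\ne r$ uses the same coefficient at $r$ and $r+1$. On $G\cap\{N_r\wedge N_{r+1}>\varepsilon m\}$, (10) therefore lets us add $\varepsilon m\delta$ to the left side of (13). The proof of (i) then gives
$$\mathrm P(\mathcal E,\ N_r\wedge N_{r+1}>\varepsilon m)\le Ce^{-c\varepsilon m\delta}+Ce^{-cn}.$$
This is eventually smaller than $e^{-ka}$ for any fixed $k$.

Excursion lengths have uniformly exponential tails. So, except with probability $e^{-c_\varepsilon n}$ for large $n$, at least $\lfloor(1-\varepsilon)n\pi(0)\rfloor$ and fewer than $\lceil(1+\varepsilon)n\pi(0)\rceil$ excursions are completed by time $n$. By Lemma A.1(a), each visits $y\in\{r,r+1\}$ with probability $(1+o(1))\pi(y)/\pi(0)$. Evaluating the binomial generating function at $\varepsilon$ gives
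$$\mathrm P(N_y\le\varepsilon m)\le\varepsilon^{-\varepsilon m}\exp\{-(1-\varepsilon)^2(1+o(1))a\}+e^{-c_\varepsilon n}.$$
Conversely, restricting to $X_0=0$,
$$\mathrm P(N_r\wedge N_{r+1}=0)\ge c\exp\{-(1+\varepsilon+o(1))a\}-e^{-c_\varepsilon n}.$$
For $r\ge2$ the last event is contained in $\mathcal E$, because $r$ then ties with a neighbouring threshold. Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

**Proof of Theorem 3.1.** For (ii), let $K$ consist of the two parameter values, and pass to a subsequence on which $m$ is bounded. By (11), $\mathrm P(\Omega_0)$ is bounded below. On $\Omega_0$ the two laws are proportional, with ratio in $[c,1/c]$. An estimator cannot converge to two different limits on this event.

We prove (i) in four steps. Steps 1 and 2 need no assumption on $m$, and Step 3 also covers $m\to\tau\in(0,\infty)$. By passing to subsequences we may take $R$ constant. Put
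$$\zeta_n=\Delta_n^{-1}\nabla\ell(\theta),\qquad J_n=-\Delta_n^{-1}\nabla^2\ell(\theta)\Delta_n^{-1},\qquad\bar I_n=n\Delta_n^{-1}I\Delta_n^{-1}.$$

**Step 1: derivatives.** Consider a transition from $x$ in regime $i$. The thinned count and the innovation $Z$ follow regular exponential families. Up to factors free of the parameter, their probabilities are $e^{k\alpha(\phi_i)-x\tilde\alpha(\phi_i)}$ and $e^{z\beta(\lambda)-\tilde\beta(\lambda)}$, where $\alpha'=1/\sigma_i^2$ and $\tilde\alpha'=\phi_i\alpha'$. In particular, we may differentiate under sums, and the usual score and information identities hold conditionally on $X_{t-1}$.

Let square brackets denote increments from $\theta$ to $\theta'$. Then
$$l_t(\theta')-l_t(\theta)=X_t[\alpha]-X_{t-1}[\tilde\alpha]-[\tilde\beta]+\psi_t([\beta]-[\alpha]),$$
where $\psi_t(u)=\log\mathrm E(e^{uZ}\mid X_{t-1},X_t)$.

Choose $u_0>0$ with $\mathrm Ee^{12u_0Z}\le C$, and put $H_t=\mathrm E(e^{3u_0Z}\mid X_{t-1},X_t)\ge1$. Then $\mathrm E(H_t^4\mid X_{t-1})\le C$. For $|u|\le u_0$ and $1\le j\le3$, bounding cumulants by moments and using Jensen's inequality gives
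$$|\psi_t^{(j)}(u)|\le C\,\frac{\mathrm E(e^{2u_0Z}\mid X_{t-1},X_t)}{\mathrm E(e^{-u_0Z}\mid X_{t-1},X_t)}\le CH_t .$$
With $\epsilon_t=X_t-\phi_iX_{t-1}$ we obtain, uniformly for $|\theta'-\theta|\le c$,
$$
\begin{gathered}
\partial_{\phi_i}l_t(\theta)=\epsilon_t/\sigma_i^2+O(H_t),\qquad\partial_{\phi_i}^2l_t(\theta)=-X_{t-1}/\sigma_i^2+O(|\epsilon_t|+H_t),\\
\partial_{\phi_i}^3l_t(\theta')=O(X_{t-1}+X_t+H_t).
\end{gathered}\tag{14}
$$
Every derivative of order at most three that involves $\lambda$ is $O(H_t)$, and $l_t$ does not involve the other thinning coefficient. By (1), $\mathrm E(\epsilon_t^4\mid X_{t-1})\le C(1+X_{t-1})^2$.

**Step 2: information.** By (14) and (4), the diagonal entries of $nI$ are at most $C$ times those of $\Delta_n^2$. This gives $nI\preceq C\Delta_n^2$.

In regime $i$, the conditional covariance of $X_t$ and $h^{\mathsf T}\nabla l_t$ given $X_{t-1}=x$ is $xh_i+h_\lambda$. Hence
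$$\mathrm E\{(h^{\mathsf T}\nabla l_t)^2\mid X_{t-1}=x\}\ge c(xh_i+h_\lambda)^2/(1+x).$$
Taking $x=0,1,r+1$ and using (3), we get $h^{\mathsf T}Ih\ge c(h_\lambda^2+h_L^2+qrh_U^2)$. This is the lower bound.

Let $Q_n$ be the sum of the conditional covariance matrices of the martingale increments of $\zeta_n$. Then $\mathrm EQ_n=\bar I_n$, and $J_n-Q_n$ is a sum of martingale differences. By (4) and Step 1, the $(U,U)$ entries of $Q_n$ and $J_n-Q_n$ have variance $O(1/m)$, and all their other entries have variance $O(1/n)$. The fourth moments of the increments of $\zeta_n$ sum to $O(1/n+1/m)$.

**Step 3: localization.** Suppose $m\to\infty$ or $m\to\tau\in(0,\infty)$. In this step constants may depend on $\tau$. In both cases $mr\to\infty$, because bounded $r$ forces $m\asymp n$.

Let $A_n=\{N\ge m/2\}$ in the first case, where $\mathrm P(A_n)\to1$ by (4). Let $A_n=A$ in the second. For candidates with $(s,R')=(r,R)$, (10) gives $|\Delta_nh|^2\le CD$ on $G\cap A_n$.

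Let $\tilde\theta$ be any measurable maximizer of $\ell(\cdot)$, so that $\Lambda\ge1$ at $\tilde\theta$. Apply (7) with $u$ equal to plus or minus a column of $\Delta_n$, noting that $|u|\le C\sqrt n$. By (5) and (6), for large $n$,
$$\mathrm E\big[1_{G\cap A_n}e^{u^{\mathsf T}(\tilde\theta-\theta)/4}\big]\le Cn\sqrt{mr}\int e^{|\Delta_nh|/4-c|\Delta_nh|^2}w(d\theta')\le C.$$
Thus $1_A\Delta_n(\tilde\theta-\theta)=O_P(1)$.

By Step 1, uniformly for $|\theta'-\theta|\le c$, the third derivatives of $\ell$ are $O_P(n)$ if they do not involve $\phi_U$, $O_P(mr)$ if they involve only $\phi_U$, and $O_P(m)$ otherwise. After division by the three corresponding entries of $\Delta_n$, each is $O_P(n^{-1/2}+(mr)^{-1/2})=o_P(1)$.

On $A$, apart from an event of vanishing probability, $\tilde\theta$ is an interior point and solves the score equation. Taylor's formula gives, on $A$,
$$J_n\Delta_n(\tilde\theta-\theta)=\zeta_n+o_P(1),\qquad-\Delta_n^{-1}\nabla^2\ell(\tilde\theta)\Delta_n^{-1}=J_n+o_P(1).\tag{15}$$

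**Step 4: the limit.** Let $m\to\infty$. By Step 2, $Q_n$ and $J_n$ both equal $\bar I_n+o_P(1)$, and the eigenvalues of $\bar I_n$ lie in $[c,C]$.

A martingale array is asymptotically normal if its conditional variance converges in probability to a constant and its summed fourth moments vanish (Hall and Heyde, 1980, Corollary 3.1). With the Cramér–Wold device, this gives $\bar I_n^{-1/2}\zeta_n\xrightarrow{d}N(0,\mathrm{Id}_3)$.

The matrix $(nI)^{-1/2}\Delta_n\bar I_n^{1/2}$ is orthogonal, so (15) proves (3.1) and consistency for $\tilde\theta$. We may choose $\tilde\theta=\hat\theta$ outside $\mathcal M\subset\mathcal E$, and $\mathrm P(\mathcal E)\to0$ by Theorem 3.2(ii). $\square$

**Proof of Theorem 3.3.** First suppose $m\to\tau\in(0,\infty)$. Then $r\to\infty$, and $r=O(\log n)$ by (3). Pass to a subsequence on which $R$ is constant, $\theta$ converges, and the $(\phi_L,\lambda)$ block of $I$ converges to a positive definite matrix $I_0$. In limit expressions, $\sigma_L$ and $\sigma_U$ denote the limiting values.

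Let $\sum'$ run over the $t\le n$ with $X_{t-1}>r$, and put $e_t=(X_t-\phi_UX_{t-1})/\sqrt r$. By (4), $\sum'(X_{t-1}-r)=O_P(1)$. Write $\zeta_n=(\zeta_n^0,\zeta_{n,U})$, with the $\phi_U$ coordinate last. Steps 1 and 2 above give
$$\zeta_{n,U}=\frac{\sum'e_t}{\sigma_U^2\sqrt m}+o_P(1),\qquad J_n=\mathrm{diag}\Big(I_0,\frac N{m\sigma_U^2}\Big)+o_P(1).\tag{16}$$
We claim that
$$\Big(\zeta_n^0,\ N,\ {\sum}'e_t,\ {\sum}'e_t^2\Big)\xrightarrow{d}\Big(\zeta^0,\ N_*,\ \sum_{j\le N_*}g_j,\ \sum_{j\le N_*}g_j^2\Big),\tag{17}$$
where $\zeta^0\sim N(0,I_0)$, $N_*\sim\mathrm{Poisson}(\tau)$ and $g_1,g_2,\ldots\sim N(0,\sigma_U^2)$ are independent.

The first $\lfloor n\pi(0)\rfloor$ excursions begin at time $O_P(1)$ and end at time $n+O_P(\sqrt n)$. The windows of radius $n^{2/3}$ around $0$ and $n$ contain an exceedance with probability $O(n^{2/3}q)=o(1)$. By Doob's inequality, partial sums over these windows contribute $o_P(1)$ to $\zeta_n^0$. We may therefore take all sums in (17) over these excursions.

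Fix $a\in\mathbb R^2$ and a real polynomial $f$ of degree at most two. Let $Y$ and $Y'$ be the contributions of one excursion to $a^{\mathsf T}\zeta_n^0$ and to $\sum'f(e_t)$. Optional stopping gives
$$\mathrm EY=0,\qquad n\pi(0)\mathrm EY^2\to a^{\mathsf T}I_0a.$$
Under $\mathrm P_0$ the scores have bounded fourth moments, since $\pi(0)\ge c$. The inequalities of Minkowski and Hölder then give
$$\|Y\|_3\le C|a|\,n^{-1/2}\sum_{t\ge1}\mathrm P_0(T\ge t)^{1/12}=O(n^{-1/2}).$$

Under the stationary law conditioned on $X_{t-1}>r$, we have $X_{t-1}/r\to1$ in probability. The central limit theorem for the thinned count then shows that $e_t$ converges in law to $g_1$. Let $\xi$ count the exceedances in the excursion. Lemma A.1(a) gives $\mathrm E\xi(\xi-1)=o(q)$, and so
$$\mathrm Ee^{iY'}-1=\frac q{\pi(0)}\{\mathrm Ee^{if(g_1)}-1+o(1)\}.$$
Also
$$\mathrm E|(e^{iY}-1)(e^{iY'}-1)|\le2\|Y\|_3\,\mathrm P(\xi\ge1)^{2/3}=o(1/n).$$
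Hence
$$\{\mathrm Ee^{i(Y+Y')}\}^{\lfloor n\pi(0)\rfloor}\to\exp\{-a^{\mathsf T}I_0a/2+\tau(\mathrm Ee^{if(g_1)}-1)\},$$
which proves (17).

Fix $k\ge1$ and condition on $N=k$. By (15)–(17), the normalized observed information at $\tilde\theta$ converges in probability to $J^{(k)}=\mathrm{diag}(I_0,k/(\tau\sigma_U^2))$. Moreover,
$$\Delta_n(\tilde\theta-\theta)\xrightarrow{d}N\big(0,(J^{(k)})^{-1}\big),\qquad\sqrt r(\tilde\phi_U-\phi_U)=\frac1k{\sum}'e_t+o_P(1).\tag{18}$$

(ii) If $\delta\to\infty$, Theorem 3.2(i) lets us replace $\tilde\theta$ and $-\nabla^2\ell(\tilde\theta)$ by $\hat\theta$ and $\hat J$ on $A$. So (17) and (18) prove (ii).

(i) Every subsequence has a further subsequence on which $m$ tends to $0$, to $\infty$, or to some $\tau\in(0,\infty)$. In the first case $\mathrm P(A)\to0$, and there is nothing to prove.

For the other two cases, note that $\hat\Gamma\Delta_n^{-1}$ is the Cholesky factor of $\Delta_n^{-1}\hat J\Delta_n^{-1}$. If $m\to\infty$, the claim follows from (15) and Step 4. If $m\to\tau$, then $\delta\to\infty$, and (18) shows that $\hat\Gamma(\hat\theta-\theta)$ converges in law to $\Phi$ given $N=k$, for each $k\ge1$. Since $N$ is tight, we may sum over $k$.

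If $\phi_1\ne\phi_2$ on $K$, then $m+\delta\to\infty$ along every sequence of parameters. Indeed, bounded $r$ gives $m\to\infty$, and $r\to\infty$ gives $\delta\to\infty$. This proves the uniformity.

(iii) Pass to a further subsequence on which $\sqrt r(\phi_U-\phi_L)\to d_0\in\mathbb R$. Then $\phi_1$ and $\phi_2$ have a common limit $\phi$, and the limiting variances $\phi(1-\phi)$ and $\phi(1+\phi)$ are different.

The local limit theorem for binomial and negative binomial laws, convolved with the tight innovation, states that
$$\sqrt x\,p_i(x,y;\theta')=\frac1{\sqrt{2\pi}\,\sigma_i'}\exp\Big\{-\frac{(y-\phi_i'x)^2}{2x\sigma_i'^2}\Big\}+o(1)\qquad(x\to\infty).$$
This is uniform in $y$ and in $\theta'$ in compact subsets of the open parameter space.

Condition on $N=2$, an event whose probability has a positive limit. Step 3 gives $\sqrt r(\tilde\phi_L-\phi_L)=o_P(1)$. By (17) and (18), $\ell(\tilde\theta,\infty,R)-\ell(\tilde\theta,r,R)$ converges in law to
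$$2\log\frac{\sigma_U}{\sigma_L}-\sum_{j=1}^2\frac{(g_j+d_0)^2}{2\sigma_L^2}+\sum_{j=1}^2\frac{(g_j-\bar g)^2}{2\sigma_U^2},\qquad\bar g=\frac{g_1+g_2}2 .$$
At $(g_1,g_2)=(-d_0+v,-d_0-v)$ this equals
$$2\log(\sigma_U/\sigma_L)+v^2(\sigma_U^{-2}-\sigma_L^{-2}).$$
It is positive at $v=0$ if $\sigma_U>\sigma_L$, and for large $v$ if $\sigma_U<\sigma_L$. By continuity, the limit is positive with positive probability.

So, with probability bounded away from zero, $N=2$ and a threshold above all observations has a larger likelihood than every correctly allocating candidate. On that event $A\cap\mathcal M$ occurs. $\square$
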